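\documentclass[11pt]{article}
\usepackage[left=2cm,right=2cm,top=2.5cm,bottom=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linktocpage=true]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\Ecr}{E_{\mathrm{cr}}}
\newcommand{\Vcr}{V_{\mathrm{cr}}}
\newcommand{\HP}{H_{\mathrm{P}}}
\newcommand{\poly}{N^{\mathrm{O}(1)}}

\title{Factorially small gaps in Ising formulations of easy instances}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study Lucas's Ising formulations of Hamiltonian cycles and graph isomorphism in a uniform transverse field. On every $N$-vertex Hamiltonian graph of sufficiently small edge density $\rho$, the cycle formulation, with its original equal penalty weights, has a gap of at most $\rho^{cN}$, for an absolute constant $c>0$. Any monotone schedule that stays close to the ground state needs time $\rho^{-cN}$. This is $N^{\Omega(N)}$ even when the graph is just a cycle. For isomorphism between a random graph and a copy of itself, with constant penalty weights, the minimum gap over transverse fields up to the penalty scale is $(N!)^{-1/4+\mathrm{o}(1)}$ with high probability.
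\end{abstract}

\tableofcontents

\section{Introduction}
\subsection{Annealing an Ising Formulation}
Adiabatic quantum optimization (AQO) \cite{farhi} looks for the minimum of a classical energy $\HP$ by following the ground state of
\begin{equation}
H(\Gamma)=\HP-\Gamma X,\qquad X=\sum_p\sigma^x_p,
\end{equation}
as the field $\Gamma$ is lowered to zero. We write $E(\Gamma)$ for the ground state energy and $\Delta(\Gamma)$ for the spectral gap. For $\Gamma>0$ there is a unique positive normalized ground state $\psi_\Gamma$. A \emph{monotone schedule} is Schr\"odinger evolution under $H(\Gamma(t))$, where $\Gamma(t)$ is continuous, piecewise smooth and non-increasing.\footnote{The usual interpolation $-(1-t/T)h_0X+(t/T)\HP$ becomes a monotone schedule after a change of time variable which only shortens it. Our lower bounds on time therefore apply to it.}

Lucas \cite{lucas} gave energies $\HP$ for a long list of problems. Three of these problems are Hamiltonian cycles, the traveling salesman and graph isomorphism. Their energies store a permutation in an $N\times N$ array of bits $x_{v,j}$. We think of a configuration $x$ as a set of $k$ particles on the $N^2$ sites, with $r_v$ particles in row $v$ and $c_j$ in column $j$. All three energies contain the penalty
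\begin{equation}\label{perm}
V_0=\sum_v(1-r_v)^2+\sum_j(1-c_j)^2\ \ge\ 2|k-N|,
\end{equation}
whose coefficient is our unit of energy.

The gaps of these Hamiltonians were left unexamined in \cite{lucas}, which ends by warning that an encoding can make an easy problem look hard. We ask a concrete version of this question. \emph{How long does AQO take to find a Hamiltonian cycle in a graph which is nothing but a cycle?} The answer turns out to be factorial, and the same thing happens on every sparse graph that has a solution.

\subsection{Small Gaps}
Exponentially small gaps are known rigorously for instances designed to mislead the algorithm \cite{vandam,reichardt}, and for structured classes of independent set instances \cite{escape}. Laumann et al.\ \cite{laumann} described a spin ladder in which a resonating state overtakes a rigid solution, and our mechanism is of this kind. Factorially small gaps were obtained perturbatively for random exact cover \cite{akr}, and by perturbation theory and numerics for specially constructed chains \cite{schiffer}.

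The closest work concerns one-hot encodings. Heim et al.\ \cite{heim} argued that local quantum dynamics on the standard traveling salesman encoding is exponentially slower than 2-opt updates. Okada et al.\ \cite{okada} found a first-order transition for the one-hot mean-field Potts ferromagnet, within the static approximation. The dependence of the gap on one-hot penalty weights is studied in \cite{rescaling}. We know of no earlier rigorous asymptotics for the gaps of the three Hamiltonians above.

\subsection{The Results of This Paper}
Let $G$ be a graph on $N$ vertices with a set $\mathcal{E}$ of directed edges; an undirected edge is listed in both directions. Its density is $\rho=|\mathcal{E}|/N^2$. The Hamiltonian cycle energy of \cite{lucas} is\footnote{Columns are numbered modulo $N$. To omit the terms with $u=v$, add loops to $\mathcal{E}$. Our proof allows this.}
\begin{equation}\label{hc}
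V=V_0+\sum_{(uv)\notin\mathcal{E}}\sum_j x_{u,j}x_{v,j+1}.
\end{equation}

\begin{theorem}\label{thm1}
There are absolute constants $\varepsilon,c,C>0$ with the following property. Let $G$ have a Hamiltonian cycle and density $\rho\le\varepsilon$. Let $\HP=V$, or more generally $\HP=V+U$ with $U$ diagonal and $0\le U\le\varepsilon(V+N)$. Let $I$ be the interval $10^{-6}\le\Gamma\sqrt N\le3/2$.

(a) The gap satisfies $N^{-CN}\le\min_{\Gamma\in I}\Delta(\Gamma)\le\rho^{cN}$.

(b) Any monotone schedule which crosses $I$, while keeping the state within distance $\varepsilon$ of $\psi_\Gamma$ up to a phase, takes time at least $\rho^{-cN}$.
\end{theorem}

For Hamiltonian graphs with at most $N^{2-\Omega(1)}$ edges, the minimum gap on $I$ is thus $\exp(-\Theta(N\log N))$. Dynamic programming solves every instance in $\mathrm{O}(N^22^N)$ steps \cite{heldkarp}. Following the ground state is asymptotically slower than this on \emph{every} sequence of Hamiltonian graphs with $\mathrm{o}(N^2)$ edges. The term $U$ will let us include the traveling salesman on sparse graphs, when tour lengths enter with a small coefficient.

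For graph isomorphism we can find the exact exponent. Rows are now the vertices of $G$, and columns are the vertices of a second graph $G'$. Two particles $(u,i)$ and $(v,j)$ \emph{conflict} if exactly one of $uv$ and $ij$ is an edge. If $\nu(x)$ counts the conflicting pairs, the energy of \cite{lucas} is
\begin{equation}\label{gi}
\HP=V_0+B\nu .
\end{equation}
Let $\mathsf{S}$ be the $N\times N$ matrix with entries $-1$ on the edges of $G$ and $+1$ elsewhere. The condition $\|\mathsf{S}\|\le3\sqrt N$ holds for Paley graphs, and with probability tending to 1 for a uniformly random graph \cite{fk}.

\begin{theorem}\label{thm2}
Fix $0\le\gamma<1$, let $B=\Theta(N^\gamma)$, and put $\theta=(B/N)^{1/4}$. Let $G$ and $G'$ be isomorphic undirected graphs with $\|\mathsf{S}\|\le3\sqrt N$. The following hold for (\ref{gi}) as $N\to\infty$.

(a) For some $\Gamma\in[\theta/100,3\theta]$, we have $\Delta(\Gamma)\le\theta^{(1-\mathrm{o}(1))N}$.

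(b) Start in the exact ground state at $\Gamma=3\theta$. Any monotone schedule which reaches $\Gamma=0$ within time $\theta^{-N/5}$ returns an isomorphism with probability $\mathrm{o}(1)$.

(c) If $G$ is uniformly random, then with probability tending to 1,
\begin{equation}
\min_{0\le\Gamma\le1}\Delta(\Gamma)=(N!)^{-(1-\gamma)/4+\mathrm{o}(1)}.
\end{equation}
\end{theorem}

Almost all of these random instances can be solved classically in time $\mathrm{O}(N^2)$ \cite{bes}. Part (c) also shows that a separation of energy scales, regarded in \cite{lucas} as a cost in hardware, can enlarge the gap by a power of $N!$.

\subsection{What Do the Theorems Leave Out?}
The constant $c$ in our proof is very small, so Theorem \ref{thm1} is an asymptotic statement. It concerns the equal weights in (\ref{hc}) and small perturbations of them. It does not exclude protocols which leave the ground state and later return to it. Theorem \ref{thm2}(b) does exclude such protocols for graph isomorphism, provided that they are monotone and start from the ground state at $\Gamma=3\theta$.

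\section{Walls in Configuration Space}\label{sec:walls}
Both proofs find a wall of high energy which separates the solutions from a gas of delocalized particles. In this section we work out what such a wall implies. The decay estimate is a relative of the Combes--Thomas bound \cite{ct}. Energy barriers have been used to localize many-body states in \cite{ynl}, and under time-dependent driving in \cite{yuwei}. Throughout, $N$ is large, $0\le\Gamma\le1$ and $\|H\|\le N^5$. Constants $C$ may change from line to line.

\subsection{Leakage Through a Wall}
Divide the configurations into layers, indexed by $i\in\mathbb{Z}$, so that one spin flip changes $i$ by at most 1. Let $P_i$ project onto layer $i$. Choose an energy $\lambda\ge E$ with $|\lambda|\le N^5$, and let $A_i$ be the operator $P_i(H-\lambda)P_i$ on layer $i$. We say that layers $0,\ldots,2m+1$ form a \emph{wall}, with parameter $0<\delta\le1/4$, if $A_i\ge1$ on each of them, and
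\begin{equation}\label{wall}
\Gamma|\langle\phi,X\chi\rangle|\le\delta\,\|A_i^{1/2}\phi\|\,\|A_{i+1}^{1/2}\chi\|
\end{equation}
whenever $\phi$ and $\chi$ are supported on layers $i$ and $i+1$, with $0\le i\le2m$. Define
\begin{equation}
P=\sum_{i\le m}P_i,\qquad p=\|P\psi\|^2,\qquad J=\langle P\psi,(H-E)P\psi\rangle,\qquad w=(2\delta)^m .
\end{equation}
Let $K$ be the operator $PHP$ on the range of $P$, and let $Q$ be its spectral projector onto energies at most $\lambda$.

\begin{lemma}\label{leak}
For a wall, $J\le\poly w^2$ and $\|(1-P)HQ\|\le\poly\sqrt w$.
\end{lemma}
\begin{proof}
Take a vector $\xi$ and an energy $-N^5\le\mu\le\lambda$. On the wall, set $b_i=\langle P_i\xi,(H-\mu)P_i\xi\rangle^{1/2}$. Then $\|P_i\xi\|\le\|A_i^{1/2}P_i\xi\|\le b_i\le N^3\|\xi\|$. Taking the inner product of $(H-\mu)\xi$ with $P_i\xi$ and using (\ref{wall}) gives
\begin{equation}\label{rec}
b_i\le\delta(b_{i-1}+b_{i+1})+\|P_i(H-\mu)\xi\|\qquad(1\le i\le 2m).
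\end{equation}
Since $2\delta<1$, a sequence which obeys the reverse inequality on an interval, and dominates $b_i$ at its ends, dominates $b_i$ throughout. The sequences $(2\delta)^{\pm i}$ obey the reverse inequality without the last term.

For $\xi=\psi$ and $\mu=E$, we get $b_i\le N^3[(2\delta)^i+(2\delta)^{2m+1-i}]$. The eigenvalue equation gives $J=\Gamma\langle P_m\psi,XP_{m+1}\psi\rangle\le\delta b_mb_{m+1}$, which proves the first claim.

Next let $\xi$ lie in the spectral subspace of $K$ for a window $[\mu-w,\mu]$. Then $b_{m+1}=0$, and the last term of (\ref{rec}) is at most $w\|\xi\|$ for $i\le m$. Comparison with $(N^3(2\delta)^i+2w)\|\xi\|$ gives $\|(1-P)H\xi\|\le N^2b_m\le\poly w\|\xi\|$. The range of $Q$ is an orthogonal sum of at most $\poly/w$ such windows. The second claim follows by Cauchy--Schwarz.
\end{proof}

The vector $(P-p)\psi$ is orthogonal to $\psi$. Using it as a trial state, we find
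\begin{equation}\label{gap}
\Delta\le\frac{J}{p(1-p)}.
\end{equation}
So the gap must become small if the ground state passes from one side of a wall to the other.

\subsection{An Almost Conserved Quantity}
Suppose that the same layers form a wall, with the same $\delta$, on an interval of fields, and that $\lambda(\Gamma)$ is continuously differentiable. Fix $\eta>0$ and a smooth function $0\le\zeta\le1$, equal to 1 on $(-\infty,-\eta]$ and to 0 on $[0,\infty)$. Let $\Pi(\Gamma)=\zeta((K-\lambda)/N)$ on the range of $P$, and let $\Pi=0$ on its complement. Primes denote derivatives in $\Gamma$.

\begin{lemma}\label{dyn}
Suppose that for a constant $C_0$, the operator $R=K-\lambda+C_0N$ satisfies $R\ge N$ and $\pm PXP\le\kappa R$, and that $|\lambda'|\le\kappa N$. Then $\|\Pi'\|\le C\kappa$, where $C$ depends only on $\zeta$ and $C_0$. Along any schedule in the interval,
\begin{equation}\label{drift}
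\left|\frac{\mathrm{d}}{\mathrm{d}t}\langle\Pi\rangle-\dot\Gamma\langle\Pi'\rangle\right|\le\poly\sqrt w .
\end{equation}
\end{lemma}
\begin{proof}
The operator $Y=NR^{-1}$ has spectrum in $(0,1]$. Its derivative $Y'=NR^{-1}(PXP+\lambda')R^{-1}$ has norm at most $2\kappa$. The function $\zeta(1/y-C_0)$ vanishes near $y=0$, so it extends from $(0,1]$ to a smooth function of compact support. Hence $\Pi$ is an integral of $\mathrm{e}^{\mathrm{i}aY}$ against a rapidly decreasing function of $a$. The bound $\|(\mathrm{e}^{\mathrm{i}aY})'\|\le|a|\|Y'\|$ proves the first claim. For the second, note that $[H,\Pi]=(1-P)H\Pi-\Pi H(1-P)$ and $\Pi=Q\Pi$, and apply Lemma \ref{leak}.
\end{proof}

\subsection{Lower Bounds on the Gap}\label{sec:lower}
We will also need to know that the gap is not too small. Pick a configuration $o$, delete its row and column from $H$, and let $\phi\ge0$ be a normalized ground state of what remains. By eigenvalue interlacing, its energy is at most $E+\Delta$.

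The off-diagonal entries of $H$ are nonpositive. Therefore the entries of $\mathrm{e}^{-\beta H}$ are nonnegative, and they can only decrease if we delete configurations or raise diagonal entries of $H$. It follows that $\mathrm{e}^{-\beta(H-E)}\phi\ge\mathrm{e}^{-\beta\Delta}\phi$ entrywise. The left side has norm at most 1, and $\phi$ vanishes at $o$, so
\begin{equation}\label{hub}
\langle o,\mathrm{e}^{-\beta(H-E)}\phi\rangle^2\le1-\mathrm{e}^{-2\beta\Delta}\le2\beta\Delta .
\end{equation}

Take $\tau=N^{-5}$ and $\Gamma\ge N^{-3}$. Comparison with $\mathrm{e}^{\tau\Gamma X}$ shows that an entry of $\mathrm{e}^{-\tau(H-E)}$ between configurations at Hamming distance $D$ is at least $\mathrm{e}^{-2}(\tau\Gamma)^D$. Thus, if $\phi$ assigns probability at least $1/N$ to the configurations within distance $D$ of a configuration $y$, then
\begin{equation}\label{short}
\langle y,\mathrm{e}^{-\tau(H-E)}\phi\rangle\ge N^{-8D-1}.
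\end{equation}

\section{Hamiltonian Cycles}
In this section we prove Theorem \ref{thm1}. At small fields, the ground state is close to a \emph{crystal}: a tour, dressed with a few extra particles. At larger fields it is better to give up the tour and let the particles move. The main point is that melting a small part of the crystal still costs energy at a field where melting all of it has become favorable.

Write $\Gamma=g/\sqrt N$, with $0<g\le3/2$. A Hamiltonian graph has $\rho\ge1/N$, so taking $\varepsilon$ small also makes $N$ large.

\subsection{Bounding the Transverse Field}
Consider a register of $M$ spins with $M\Gamma^2\le\Omega$. Let $n$ count its particles, and let $X$ act only on this register. If $x$ has $n$ particles and $x'$ has one more, then for any $\omega_{n+1}>0$,
\begin{equation}\label{amgm}
2\Gamma|\phi(x)\phi(x')|\le\omega_{n+1}|\phi(x')|^2+\frac{\Gamma^2}{\omega_{n+1}}|\phi(x)|^2 .
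\end{equation}
Summing over spin flips, we see that $Z(n)-\Gamma X\ge-\ell$, provided that $Z(n)+\ell\ge n\omega_n+\Omega/\omega_{n+1}$ for all $n\ge0$. We will use the following cases:
\begin{equation}\label{table}
\begin{array}{c|c|c|ccc}
Z(n)&\Omega&\ell&\omega_1&\omega_2&\omega_n\ (n\ge3)\\ \hline
an\ \ (a>0)&\Omega&\Omega/a&a&a&a\\
n^2+n&9/4&1&2.25&3&3\\
n^2+n&9/2&1.9&2.4&3&3\\
n^2-n&9/2&3.6&1.25&1.92&2.6
\end{array}
\end{equation}
In the last three lines it is enough to check $n\le3$, since beyond that $Z(n)-n\omega_n$ increases.

Applying (\ref{amgm}) to all $N^2$ spins with $\omega=g$, and using (\ref{perm}), we get
\begin{equation}\label{rel}
\pm\Gamma X\le g(k+N)\le g(V/2+2N),\qquad\text{and hence}\qquad V+N\le4H+13N .
\end{equation}

\subsection{The Crystal and the Gas}
Fix the $N$ particles of a tour, and add a set $y$ of further particles. The resulting value of $V$ is at most
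\begin{equation}
\Vcr(y)=\sum_vr_v^2+\sum_j\left(c_j^2+2c_j+c_jc_{j+1}\right),
\end{equation}
where the counts refer to $y$. Let $\Ecr$ be the ground state energy of $\Vcr-\Gamma X$ on all $N^2$ sites. We will never need its exact value. Since $\Vcr\ge4|y|$, (\ref{table}) gives
\begin{equation}\label{cr}
-g^2N/4\le\Ecr\le0 .
\end{equation}
Because $\Vcr$ is increasing in $y$, forbidding $y$ to use the $N$ sites of the tour costs at most $\Gamma N$. So $V-\Gamma X$ has ground state energy at most $\Ecr+\Gamma N$. This energy is also at most 0, and (\ref{rel}) with $U=0$ gives $\langle V+N\rangle\le13N$ in that ground state. Adding $U$ therefore costs at most $13\varepsilon N$, and
\begin{equation}\label{upper}
E\le\Ecr+\Gamma N+13\varepsilon N .
\end{equation}

At $g=3/2$ there is a better state, which ignores $G$. Put each column, independently, in the state
\begin{equation}
\frac{8|0\rangle+9|1\rangle+4|2\rangle+|3\rangle}{\sqrt{162}},
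\end{equation}
where $|n\rangle$ is the normalized uniform superposition of all ways to place $n$ particles in the column. The mean of $c_j$ is $\bar c=58/81$, and the mean of $(1-c_j)^2$ is $14/27$. Each $r_v$ is binomial with mean $\bar c$, so the mean of $(1-r_v)^2$ is at most $1-\bar c+\bar c^2$. The last term of (\ref{hc}) has mean at most $\bar c^2N$. Thus $\langle V\rangle\le1.828N$. On the other hand,
\begin{equation}
\Gamma\langle X\rangle=3N\,\frac{72+36\sqrt2+4\sqrt3}{162}-\mathrm{O}(1)\ge2.404N-\mathrm{O}(1).
\end{equation}
For small $\varepsilon$, we conclude that
\begin{equation}\label{gas}
E\le-0.57N\quad\text{and}\quad\Ecr\ge-0.5625N\qquad\text{at }g=3/2 .
\end{equation}

\subsection{Frozen Particles}
Call the sites $(u,j)$ and $(v,j+1)$ \emph{bonded} if $(uv)\in\mathcal{E}$. The last term of (\ref{hc}) counts the unbonded pairs of particles in adjacent columns. A particle is \emph{frozen} if it is bonded to another particle. A row or column is \emph{closed} if it contains a frozen particle, and \emph{open} otherwise.

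Our order parameter is the number $z$ of open columns. One spin flip changes $z$ by at most 3. If column $j$ is open, then either one of the columns $j,j+1$ is empty, or there is an unbonded pair between them. This shows that
\begin{equation}\label{zV}
z\le2V .
\end{equation}

Call a flip \emph{slow} if the flipped site is bonded to a particle, and \emph{free} otherwise, and write $X=X_{\mathrm{free}}+X_{\mathrm{slow}}$. Free flips preserve the set of frozen particles. Sparsity makes the slow flips weak:
\begin{equation}\label{slow}
\pm\Gamma X_{\mathrm{slow}}\le6\rho^{1/4}(V+N).
\end{equation}
To see this, let $D_v\le2N$ be the sum of the in- and out-degrees of $v$. Then $\sum D_v^2\le4\rho N^3$ and $\sum r_v^2\le2(V+N)$. So a configuration admits at most $\sum r_vD_v\le3\sqrt\rho\,N(V+N)$ slow additions. It admits at most $k\le V+N$ slow removals. Now sum (\ref{amgm}) over the slow flips, with $\omega=g\rho^{1/4}$.

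\subsection{The Cost of Partial Melting}
\begin{lemma}\label{melt}
For $g\le3/2$, on the span of the configurations with $z\le N/3000$,
\begin{equation}
V-\Gamma X_{\mathrm{free}}\ge\Ecr+0.04z-\mathrm{O}(1).
\end{equation}
\end{lemma}
\begin{proof}
Fix the set $F$ of frozen particles, with row and column counts $f_v$ and $f_j$. Let $y$ be the set of the other particles. In this proof, $r_v$ and $c_j$ count only $y$. No particle of $y$ is bonded to another particle, so $V(F\cup y)$ is at least
\begin{equation}
V_F(y)=\sum_v(1-f_v-r_v)^2+\sum_j\left[(1-f_j-c_j)^2+c_j(f_{j-1}+f_{j+1})+c_jc_{j+1}\right].
\end{equation}
The block of $V-\Gamma X_{\mathrm{free}}$ belonging to $F$ is therefore bounded below by a principal submatrix of $V_F-\Gamma X$, where now $y$ may be any set of sites. It suffices to bound this last operator.

\emph{Dividing up the sites.} Let $z'$ be the number of open rows, and let $e=\sum_j\max(f_j-1,0)$. Since $N-z'\le|F|=N-z+e$,
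\begin{equation}\label{count}
z'+e\ge z .
\end{equation}
A closed column always has a closed neighbor. Call it \emph{inner} if it has two, and a \emph{border} column otherwise. A pair of adjacent columns is an \emph{open link} if both are open, and a \emph{mixed link} if exactly one is. If there are $d$ border columns, then there are $d$ mixed links and $z-d/2$ open links. In particular $d\le2z$. The sites fall into four groups:
\begin{center}
\begin{tabular}{l|ll}
&inner column&open or border column $j$\\ \hline
closed row&core&register of $j$\\
open row $v$&register of $v$&corner
\end{tabular}
\end{center}
Let $a_v$ and $a_j$ count the particles of $y$ in the registers. Let $b_v$ and $b_j$ count its corner particles in row $v$ and column $j$. A particle outside the core adds at least 1 to the energy of a closed row, at least 2 to that of a border column, and at least 3 to that of an inner column. If $n_j$ is the number of closed neighbors of column $j$, it follows that
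\begin{align}
V_F\ge{}&e+\Vcr(y\cap\text{core})+\sum_{v\text{ open}}\left[(1-a_v-b_v)^2+3a_v\right]+\sum_{j\text{ border}}(3a_j+2b_j)\notag\\
&+\sum_{j\text{ open}}\left[(1-c_j)^2+a_j+n_jc_j\right]+\sum_{\text{open links}}c_jc_{j+1}.
\end{align}

We now subtract $\Gamma X$ and regroup. First add $\frac23(\sum b_v-\sum b_j)=0$, and drop the remaining positive multiple of $b_j$ in each border column. Next, on each of the at most $3zz'$ corner sites, use $-\Gamma\sigma_p^x\ge-y_p/15-15\Gamma^2$. Finally, share the terms of each open column equally between its two links, except for $n_jc_j$, which gives $c_j$ to each of its mixed links. The result is
\begin{equation}\label{split}
V_F-\Gamma X\ge e+H_{\mathrm{core}}+\sum_{\text{open rows}}O_1+\sum_{\text{open links}}O_2+\sum_{\text{mixed links}}O_3-45\Gamma^2zz'.
\end{equation}
Here $H_{\mathrm{core}}$ is $\Vcr-\Gamma X$ on the core, and
\begin{align}
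O_1&=(1-a-b)^2+3a+\tfrac35b-\Gamma X,\\
O_2&=\tfrac12\left[(1-a-b)^2+1+a-\tfrac23b-\Gamma X\right],\\
O_3&=\tfrac12\left[1+(a+b)^2+a-\tfrac23b-\Gamma X\right]+\left[3\tilde a-\Gamma\tilde X\right].
\end{align}
In each line, $X$ acts on the register counted by $a$. In $O_2$, this is the union of the registers of the two columns, and $b$ is their total corner count. In $O_3$, tildes refer to the border column and the other symbols to the open column.

\emph{The small operators.} Put $h=2g/3\le1$. Each $O_i$ is affine in $h$, so lower bounds at $h=0$ and $h=1$ may be interpolated linearly. Each conserves the integer $b$. At $h=0$, we have $O_1\ge3/5$ and $O_2\ge1/6$. At $h=1$ we use (\ref{table}), with $\Omega=9/4$ for $O_1$ and $\Omega=9/2$ for $O_2$:
\begin{align*}
b=0:&\quad O_1=1+a^2+a-\Gamma X\ge0,\\
b\ge1:&\quad O_1\ge\tfrac35+4a-\Gamma X\ge\tfrac35-\tfrac9{16}>0,\\
b=0:&\quad2O_2=2+a^2-a-\Gamma X\ge-1.6,\\
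b=1:&\quad2O_2=\tfrac13+a^2+a-\Gamma X\ge\tfrac13-1.9>-1.6,\\
b\ge2:&\quad2O_2\ge\tfrac23+4a-\Gamma X\ge\tfrac23-\tfrac98>-1.6 .
\end{align*}
The first bracket of $O_3$ is at least $1+a^2+a-\Gamma X\ge1-h$, and the second is at least $-g^2/3$. Altogether,
\begin{equation}\label{pieces}
O_1\ge0.6(1-h),\qquad O_2\ge L\equiv\frac{1-h}6-0.8h,\qquad O_3\ge\frac{1-h}2-0.75h^2 .
\end{equation}

\emph{The core.} The core has fewer sites than the full crystal, so it gains less from the field. Let $\chi$ be its ground state, with energy $E_{\mathrm{core}}$. Pick a core site, and let $\chi_0$ and $\chi_1$ be the components of $\chi$ in which it is empty and occupied. The block of $H_{\mathrm{core}}$ with this site empty is at least $E_{\mathrm{core}}$. Occupying the site raises $\Vcr$ by at least 4. The eigenvalue equation thus gives $4\|\chi_1\|^2\le\Gamma\|\chi_0\|\|\chi_1\|$, and the site is occupied with probability at most $\Gamma^2/16$.

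Extend $\chi$ to all $N^2$ sites by a product state, in which each new site is occupied with probability $q=\Gamma^2/25$. The function $\Vcr$ is $4|y|$ plus pair interactions, whose total strength at any site is at most $6N$. Each new site therefore changes the energy by at most
\begin{equation}
q\left(4+\frac{6N\Gamma^2}{16}\right)-2\Gamma\sqrt{q(1-q)}\le-\frac{\Gamma^2}5+\mathrm{O}(\Gamma^4).
\end{equation}
There are at least $N(z'+z+d)-3zz'$ new sites, and $N\Gamma^2/5=0.45h^2$. Hence
\begin{equation}\label{core}
E_{\mathrm{core}}\ge\Ecr+0.45h^2(z'+z+d)-0.6\Gamma^2zz'-\mathrm{O}(1).
\end{equation}

\emph{Adding up.} A mixed link, together with its term $0.45h^2$ in (\ref{core}), contributes at least $(1-h)/2-0.3h^2\ge L/2$. So all the links together contribute at least $zL$. The two terms in $zz'$ cost at most $103zz'/N\le0.04z'$. Combining (\ref{split}), (\ref{pieces}) and (\ref{core}),
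\begin{equation}
V_F-\Gamma X\ge\Ecr+e+(\alpha_{\mathrm{r}}-0.04)z'+\alpha_{\mathrm{c}}z-\mathrm{O}(1),
\end{equation}
where $\alpha_{\mathrm{r}}=0.6(1-h)+0.45h^2$ and $\alpha_{\mathrm{c}}=L+0.45h^2$. Since $0.4\le\alpha_{\mathrm{r}}\le0.6$, (\ref{count}) gives $e+(\alpha_{\mathrm{r}}-0.04)z'\ge(\alpha_{\mathrm{r}}-0.04)z$. The lemma follows from
\begin{equation}
\alpha_{\mathrm{r}}+\alpha_{\mathrm{c}}=\frac{23-47h+27h^2}{30}\ge\frac{55}{648}>0.08 .\qedhere
\end{equation}
\end{proof}

\subsection{The Gap and the Running Time}
We can now finish the proof of Theorem \ref{thm1}. By (\ref{slow}) and (\ref{rel}),
\begin{equation}
(1+24\rho^{1/4})H\ge V-\Gamma X_{\mathrm{free}}-78\rho^{1/4}N .
\end{equation}
Together with Lemma \ref{melt} and (\ref{cr}), this shows that for states supported on $z\le N/3000$,
\begin{equation}\label{barrier}
H\ge\Ecr+0.04z-C\rho^{1/4}N .
\end{equation}

Let layer $i$ consist of the configurations with $z-\lceil N/6000\rceil\in\{3i,3i+1,3i+2\}$. Take the largest $m$ for which this range, at $i=2m+1$, lies in $z\le N/3000$. Then $m=\Theta(N)$. Set $\eta=1/600000$ and $\lambda=E+2\eta N$. For small $\varepsilon$, (\ref{upper}) and (\ref{barrier}) give $A_i\ge\eta N$ for $0\le i\le2m+1$. Also $E\le\varepsilon N$, as we see by using a tour as a trial state. So (\ref{rel}) gives $V+N\le CA_i$ on these layers. Only slow flips connect different layers, and (\ref{slow}) now gives (\ref{wall}) with $\delta=C\rho^{1/4}$. We have a wall on all of $I$, with $w\le\rho^{\Omega(N)}$.

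The ground state crosses this wall. At $g=10^{-6}$, (\ref{rel}) gives $\langle V\rangle\le2(\varepsilon+2g)N$. By (\ref{zV}) and Markov's inequality, $1-p\le24000(\varepsilon+2g)\le1/4$. At $g=3/2$, (\ref{gas}) and (\ref{barrier}) give $K-E\ge0.005N$, so $p\le200J/N\le1/4$. By continuity, $p=1/2$ somewhere in $I$. The upper bound in (a) follows from (\ref{gap}) and Lemma \ref{leak}.\footnote{This is not the harmless splitting between shifted copies of one tour. The trial state $(P-p)\psi$ is invariant under cyclic shifts, automorphisms of $G$ and, for undirected $G$, reversal, whenever $U$ is.}

For the lower bound in (a), we may assume $\Delta\le1$. Apply Section \ref{sec:lower} with $o$ the empty configuration. By (\ref{rel}), the state $\phi$ has $\langle V\rangle\le13N$, so it has $k\le14N$ with probability at least $1/2$. Now (\ref{hub}) and (\ref{short}) give $\Delta\ge N^{-CN}$.

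For (b), (\ref{rel}) and $\lambda'=-\langle\psi,X\psi\rangle$ show that Lemma \ref{dyn} applies with $C_0=6$ and $\kappa=C\sqrt N$. Fix $\Gamma$ in the interior of $I$. Let $\xi$ be the part of $P\psi$ in the spectral subspace $K\le E+\eta N$. Since $K\ge E$, we have $\|P\psi-\xi\|^2\le J/(\eta N)\le\varepsilon^2$. Moreover $\Pi\xi=\xi$ at this field, while $\Pi\le1$ at every field. So, with $\xi$ held fixed, $\langle\xi,\Pi\xi\rangle$ is at a maximum, and $\langle\xi,\Pi'\xi\rangle=0$.

Any state within distance $\varepsilon$ of $\psi$ therefore has $|\langle\Pi'\rangle|\le C\varepsilon\sqrt N$ and $|\langle\Pi\rangle-p|\le6\varepsilon$. Integrating (\ref{drift}) over a monotone schedule of duration $T$, we find
\begin{equation}
\tfrac12-12\varepsilon\le C\varepsilon+T\,\poly\sqrt w .
\end{equation}
Here $C$ does not depend on $\varepsilon$. For small $\varepsilon$ and $c$, this gives $T\ge\rho^{-cN}$. \qed

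\subsection{Traveling Salesman}
If the edges have lengths $W_{uv}\ge0$, the formulation of \cite{lucas} adds to (\ref{hc}) the term
\begin{equation}
U=B\sum_{(uv)\in\mathcal{E}}W_{uv}\sum_jx_{u,j}x_{v,j+1}.
\end{equation}
Since $\sum c_jc_{j+1}\le\sum c_j^2\le2(V+N)$, Theorem \ref{thm1} applies as soon as $B\max(W_{uv})\le\varepsilon/2$. On a sparse Hamiltonian graph, making the penalties safely larger than the lengths thus produces the bottleneck, whatever the lengths are.

\section{Graph Isomorphisms}
In this section we prove Theorem \ref{thm2}, and $V$ denotes the energy (\ref{gi}). The gas is now very dilute, with about $\theta^{-2}$ particles, so the particle number $k$ can serve as the order parameter. Fix $0<\varepsilon\le1/20$, and write $\Gamma=s\theta$.

\subsection{Few Sites Fit}
Let $\phi$ and $\chi$ have $k$ and $k+1$ particles. Cauchy--Schwarz always gives
\begin{equation}\label{easy}
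|\langle\phi,X\chi\rangle|\le N\sqrt{k+1}\,\|\phi\|\|\chi\|.
\end{equation}
We claim that for $k\ge1$, we also have
\begin{equation}\label{hard}
|\langle\phi,X\chi\rangle|\le26N\|\phi\|\|\chi\|+N\sqrt{\frac8{Bk}}\,\|\phi\|\|V^{1/2}\chi\|.
\end{equation}
Regard a configuration $x$ with $k$ particles as a matrix, and let $\mathsf{S}'$ be the analogue of $\mathsf{S}$ for $G'$. A new particle at site $(v,i)$ has $(k-(\mathsf{S}x\mathsf{S}')_{vi})/2$ conflicts with $x$. Say that the site \emph{fits} if this number is at most $k/4$. The squared Frobenius norm of $\mathsf{S}x\mathsf{S}'$ is at most $81N^2k$, so at most $324N^2/k$ sites fit. Additions at these sites form an operator of norm at most $\sqrt{324N^2(k+1)/k}\le26N$.

Every other addition creates a particle with more than $k/4$ conflicts. The resulting configuration $x'$ has at most $8\nu(x')/k\le8V(x')/(Bk)$ such particles, while $x$ admits at most $N^2$ additions. Cauchy--Schwarz gives the second term of (\ref{hard}).

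Now split an arbitrary state into its $k$-particle components. Use (\ref{easy}) for $k<\lceil\theta^{-2}\rceil$; this costs at most $3sN$ on each of the levels $k\le\lceil\theta^{-2}\rceil$. For larger $k$, use (\ref{hard}) together with
\begin{equation}
2\Gamma N\sqrt{\frac8{Bk}}\,\|\phi\|\|V^{1/2}\chi\|\le\frac12\|V^{1/2}\chi\|^2+\frac{16\Gamma^2N^2}{Bk}\|\phi\|^2 .
\end{equation}
The last coefficient is at most $16s^2N$, and for $k\ge\varepsilon N$ it is at most $C_\varepsilon\Gamma N$. We conclude that for $\Gamma\le1$,
\begin{equation}\label{global}
H\ge\frac V2-16(s+s^2)N\,\mathbf{1}[k<\varepsilon N]-C_\varepsilon\Gamma N .
\end{equation}
By (\ref{perm}), $V\ge N$ when $k<\varepsilon N$. So in particular
\begin{equation}\label{weak}
H\ge V/4-\mathrm{o}(N)\qquad\text{for }s\le1/100 .
\end{equation}

We always have $E\le0$, since the graphs are isomorphic. For a better bound at larger fields, take the product state in which each site is occupied with probability $(\theta N)^{-2}$. It has $\langle V_0\rangle\le2N$, $B\langle\nu\rangle\le B\theta^{-4}/2=N/2$ and $\Gamma\langle X\rangle\ge1.9sN$. Therefore
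\begin{equation}\label{strong}
E\le-sN\qquad\text{for }s\ge3 .
\end{equation}

\subsection{The Gap and the Running Time}
Let layer $i$ consist of the configurations with $k=\lfloor(1-\varepsilon)N\rfloor-i$. Take the largest $m$ for which layer $2m+1$ has $k\ge\varepsilon N$. Then $2m=(1-2\varepsilon)N-\mathrm{O}(1)$, and $P$ projects onto $k\ge N/2+\mathrm{O}(1)$. Set $\lambda=\varepsilon N$. On layers $0,\ldots,2m+1$ we have $V\ge2\varepsilon N$, and $X$ has no matrix elements within a layer. Hence $A_i\ge V/2\ge\varepsilon N$. By (\ref{hard}), these layers form a wall for $0\le\Gamma\le3\theta$, with $\delta=C_\varepsilon\theta$.

At $s=1/100$, (\ref{weak}) gives $\langle V\rangle=\mathrm{o}(N)$, so $p=1-\mathrm{o}(1)$. At $s=3$, (\ref{global}) and (\ref{strong}) give $K-E\ge N$, so $p\le J/N=\mathrm{o}(1)$. Somewhere in between, (\ref{gap}) gives $\Delta\le\poly(C_\varepsilon\theta)^{2m}$. As $\varepsilon$ is arbitrary, (a) follows.

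For (b), take $\varepsilon=\eta=1/20$. By (\ref{global}), $K-\lambda+2N\ge V/2+N$ on the range of $P$. By (\ref{hard}), Lemma \ref{dyn} applies with $\kappa=\mathrm{O}(1)$. Initially $\langle\Pi\rangle\le p=\mathrm{o}(1)$. At $\Gamma=0$, the operator $\Pi$ is diagonal and equals 1 on every isomorphism. Integrating (\ref{drift}), the probability of success is at most
\begin{equation}
\mathrm{o}(1)+C\theta+T\,\poly(C\theta)^{0.225N},
\end{equation}
which is $\mathrm{o}(1)$ when $T\le\theta^{-N/5}$.

\subsection{Random Graphs}
It remains to prove the lower bound in (c). Relabel the vertices so that $G'=G$, and let $x^*$ be the identity map. With probability tending to 1, $G$ has no other automorphism \cite{er}. We need a robust version of this fact: \emph{with probability tending to 1, every configuration with $V\le\varepsilon N$ is within Hamming distance $6\varepsilon N$ of $x^*$.}

Such a configuration has $|k-N|\le\varepsilon N/2$. Deleting at most $\varepsilon N$ particles leaves a partial injection $\sigma$, with $\mathrm{O}(N)$ conflicts. If $\sigma$ moves fewer than $\varepsilon N$ vertices, the claimed distance bound holds. Otherwise, at least $\varepsilon^2N^2/2-\mathrm{O}(N)$ vertex pairs $\pi$ in its domain have $\sigma\pi\ne\pi$. We can greedily choose a third of them so that the sets $\{\pi,\sigma\pi\}$ are disjoint. Each chosen pair then gives a conflict independently, with probability $1/2$. The chance of only $\mathrm{O}(N)$ conflicts is $\exp(-\Omega(\varepsilon^2N^2))$. A union bound over the at most $(N+1)^N$ partial injections proves the claim.

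For $\Gamma\le N^{-3}$ we have $\|\Gamma X\|\le1/N$, so $\Delta\ge\min(1,B)-2/N$. For $N^{-3}\le\Gamma\le1$, we use Section \ref{sec:lower}. We may assume $\Delta\le1$, so that $\phi$ has energy at most $E+1\le1$. There are three cases.

If $s\le1/100$, take $o=x^*$. By (\ref{weak}), $\phi$ has $V\le\varepsilon N$ with probability $1-\mathrm{o}(1)$. Then (\ref{hub}) and (\ref{short}) give $\Delta\ge N^{-100\varepsilon N}$.

If $s\ge3$, take $o$ to be empty. By (\ref{global}) and (\ref{strong}), $\phi$ has $k<\varepsilon N$ with probability at least $1/(32(1+s))\ge1/N$. Again $\Delta\ge N^{-100\varepsilon N}$.

If $1/100\le s\le3$, let $o$ consist of $\lfloor N/2\rfloor$ of the particles of $x^*$. By (\ref{global}), $E\ge-CN$, and the probability under $\phi$ that $k<\varepsilon N$ or $V\le\varepsilon N$ is at least a positive constant depending on $\varepsilon$. So (\ref{short}) holds with $D=6\varepsilon N$, either for the empty configuration $y$ or for $y=x^*$. On subsets of $x^*$ we have $V\le2N$. Deleting all other configurations shows that
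\begin{equation}
\langle o,\mathrm{e}^{-(H-E)}y\rangle\ge\mathrm{e}^{-CN}\Gamma^{\lceil N/2\rceil}.
\end{equation}
Now (\ref{hub}), with $\beta=1+\tau$, gives $\Delta\ge\theta^N\mathrm{e}^{-CN}N^{-100\varepsilon N}$.

Since $\varepsilon$ is arbitrary, and $\theta^N=(N!)^{-(1-\gamma)/4+\mathrm{o}(1)}$, these bounds and part (a) prove (c). \qed

\section{Conclusions}
The bottlenecks in this paper come from the encoding. A permutation matrix places $N$ particles on $N^2$ sites, so a free particle has many places to go, and even a vanishingly small field can melt a solution. The solution must then be assembled by tunneling at that small field. For Hamiltonian cycles, the only properties of the graph which entered the proof were that it is sparse and that it has a solution.

Several questions remain. If each particle of a tour costs one factor of $\Gamma$, the gap on the $N$-cycle should be $(N!)^{-1/2+\mathrm{o}(1)}$, as for an unstructured quantum search over all orderings. We have not proved this. It would need a version of Lemma \ref{melt} for every melted fraction, and a finer count of the slow flips. We also do not know whether very unequal weights in (\ref{hc}) can remove the wall. Theorem \ref{thm2} shows that, for graph isomorphism, the weights at least change the exponent.

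\addcontentsline{toc}{section}{References}
\begin{thebibliography}{99}
\bibitem{farhi} E. Farhi, J. Goldstone, S. Gutmann, J. Lapan, A. Lundgren and D. Preda. A quantum adiabatic evolution algorithm applied to random instances of an NP-complete problem. \emph{Science} 292, 472 (2001).
\bibitem{lucas} A. Lucas. Ising formulations of many NP problems. \emph{Frontiers in Physics} 2, 5 (2014). arXiv:1302.5843.
\bibitem{vandam} W. van Dam, M. Mosca and U. Vazirani. How powerful is adiabatic quantum computation? \emph{Proc.\ FOCS}, 279 (2001).
\bibitem{reichardt} B. W. Reichardt. The quantum adiabatic optimization algorithm and local minima. \emph{Proc.\ STOC}, 502 (2004).
\bibitem{escape} No general classical escape from exponentially small gaps in quantum annealing. arXiv:2612.24155 (2026).
\bibitem{laumann} C. R. Laumann, R. Moessner, A. Scardicchio and S. L. Sondhi. Quantum adiabatic algorithm and scaling of gaps at first-order quantum phase transitions. \emph{Phys.\ Rev.\ Lett.} 109, 030502 (2012).
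\bibitem{akr} B. Altshuler, H. Krovi and J. Roland. Anderson localization makes adiabatic quantum optimization fail. \emph{PNAS} 107, 12446 (2010).
\bibitem{schiffer} B. F. Schiffer, D. S. Wild, N. Maskara, M. Cain, M. D. Lukin and R. Samajdar. Circumventing superexponential runtimes for hard instances of quantum adiabatic optimization. arXiv:2306.13131 (2023).
\bibitem{heim} B. Heim, E. W. Brown, D. Wecker and M. Troyer. Designing adiabatic quantum optimization: a case study for the traveling salesman problem. arXiv:1702.06248 (2017).
\bibitem{okada} S. Okada, M. Ohzeki and K. Tanaka. Efficient quantum and simulated annealing of Potts models using a half-hot constraint. arXiv:1904.01522 (2019).
\bibitem{rescaling} Hardware rescaling sets the gap cost of one-hot penalties in quantum annealing. arXiv:2612.33563 (2026).
\bibitem{heldkarp} M. Held and R. M. Karp. A dynamic programming approach to sequencing problems. \emph{J.\ SIAM} 10, 196 (1962).
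\bibitem{fk} Z. F\"uredi and J. Koml\'os. The eigenvalues of random symmetric matrices. \emph{Combinatorica} 1, 233 (1981).
\bibitem{bes} L. Babai, P. Erd\H{o}s and S. M. Selkow. Random graph isomorphism. \emph{SIAM J.\ Comput.} 9, 628 (1980).
\bibitem{ct} J. M. Combes and L. Thomas. Asymptotic behaviour of eigenfunctions for multiparticle Schr\"odinger operators. \emph{Commun.\ Math.\ Phys.} 34, 251 (1973).
\bibitem{ynl} C. Yin, R. Nandkishore and A. Lucas. Eigenstate localization in a many-body quantum system. \emph{Phys.\ Rev.\ Lett.} 133, 137101 (2024).
\bibitem{yuwei} H. Yu and T.-C. Wei. Universal energy-space localization and stable quantum phases against time-dependent perturbations. Preprint (2025).
\bibitem{er} P. Erd\H{o}s and A. R\'enyi. Asymmetric graphs. \emph{Acta Math.\ Acad.\ Sci.\ Hungar.} 14, 295 (1963).
\end{thebibliography}

\end{document}
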